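# The Time Needed to Fit a Multi-Class Logistic Regression Model with Many Rare Classes: Matching Bounds under Orthogonal Vectors Conjectures

Claude

*Autonomous unpublished manuscript*

## Abstract

A logistic regression model with one major class and $K$ rare classes can be fitted to $N$ observations through $K$ two-class regressions. This takes about $NK$ operations, although the data occupy only about $N$ words. We ask whether any method can be as accurate and substantially faster. We assume a correctly specified model with $K=\lceil N^\gamma\rceil$ for a fixed $0<\gamma<1$, polylogarithmic dimension and magnitudes, and a major class of conditional probability at least $1/2$. Risks are taken in the worst case over these models.

For a time budget $K^2\le T\le NK$, pairwise fitting on a uniform subsample has Hellinger-type risk about $K/T$ for each class and $K^2/T$ overall. We prove that no estimator of the coefficients improves the first rate by a polynomial factor, unless the randomized strong exponential time hypothesis fails. None improves the second rate by a polynomial factor, unless the planted orthogonal vectors conjecture fails. Under the latter conjecture, a predictor of any form that attains the minimax rate needs either nearly $NK$ training time or nearly $N$ worst-case time per query. This holds even with binary covariates, bounded coefficients and known slopes. We also show, unconditionally, that the second alternative can be realized. A cascade of pairwise fits attains the minimax rate up to logarithms, with nearly linear time for both training and querying.

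## 1. Introduction

This paper concerns the running time needed to fit a multi-class logistic regression model with one major class and many rare classes. Such models arise in object detection, where most image patches are background and each object category is rare. Li, Huang & Wang (2025) consider the recognition of car plates in live streams. They fit each rare class separately against the major class, as in Begg & Gray (1984). In the rare-events regime of Wang (2020), they prove that this pairwise maximum likelihood estimator (PMLE) is as efficient as the joint one. They obtain the same conclusion for a version that subsamples the major class (SPMLE).

The purpose of these estimators is to save computation, so it is natural to ask how much can be saved. Take a million image patches and ten thousand categories. The PMLE compares every background patch with every category, which gives $10^{10}$ comparisons. Almost all of them are uninformative, because a category learns mainly from the few background patches that resemble it. Uniform subsampling discards these patches along with the rest. One would like to find them quickly, or to use an estimator that does without them.

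Much work has pursued this goal. Statisticians have designed non-uniform subsampling schemes (Fithian & Hastie, 2014; Han et al., 2020; Wang et al., 2021). In extreme classification, the classes are sampled, often with the help of trees, random features or hash tables (Han et al., 2018; Ma & Collins, 2018; Rawat et al., 2019; Bamler & Mandt, 2020; Daghaghi et al., 2021). These papers analyze particular schemes, or optimize within a family of schemes.

Lower bounds that cover all algorithms are known, under complexity assumptions, for related numerical tasks. Examples are high-precision empirical risk minimization and gradient evaluation (Backurs et al., 2017), maximum inner product search (Abboud et al., 2017), and softmax attention (Alman & Song, 2023). These results leave the statistical question open. An estimator need not evaluate a gradient or optimize any particular objective. It only has to succeed on random samples from the model, and only to statistical precision. If its error is averaged over the classes, it may even ignore some of them. To our knowledge, no superlinear lower bound was known for this task.

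We determine the trade-off between time and accuracy, up to subpolynomial factors and under two conjectures about the orthogonal vectors problem. For estimating the coefficients, pairwise fitting on a uniform subsample is optimal in the worst case at every time budget between $K^2$ and $NK$ (Theorems 2.1 and 2.2). In particular, the cost $NK$ of the PMLE is necessary for the minimax rate. The proof encodes the solution of a search problem in the coefficients of a correctly specified model, which can be sampled without knowing that solution.

We then allow predictors of arbitrary form. Under the planted conjecture, the minimax rate requires nearly $NK$ training time or nearly $N$ worst-case query time (Theorem 2.3). The proof shows that an accurate predictor must react to a single informative observation of the major class, and it turns this reaction into a search algorithm. The PMLE realizes the first alternative. We realize the second by a new method, which chooses the subsampling rate of each class at query time (Theorem 2.4).

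Section 2 gives the setting, the four theorems and two extensions. Section 3 discusses what remains open. The proofs are in the appendix.

## 2. The Theory of Time and Accuracy

### 2.1. Model Setup and Risk Measures

Let $(X_i,Y_i)$, $1\le i\le N$, be independent copies of $(X,Y)$, with $X\in\mathbb R^p$ and $Y\in\{0,1,\dots,K\}$. Write $z=(1,x^\top)^\top$ and $\theta_k=(\alpha_k,\beta_k^\top)^\top$. The odds of class $k$ against the major class are $o_k(x)=\exp(z^\top\theta_k)$. The class probabilities are

$$
w_0(x)=\frac1{1+\sum_{k=1}^Ko_k(x)},\qquad w_k(x)=o_k(x)\,w_0(x). \tag{1}
$$

Fix $0<\gamma<1$, and put $K=\lceil N^\gamma\rceil$ and $L=\lceil\log^3N\rceil$. Let $\mathcal P$ be the set of distributions that follow (1) and satisfy two conditions.

- **(C1)** The quantities $p$, $\|X\|_\infty$ and $\max_k\|\theta_k\|_\infty$ are at most $L$.
- **(C2)** $w_0(X)\ge1/2$ almost surely, or equivalently $\sum_ko_k(X)\le1$.

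The covariate distribution and the class sizes are otherwise arbitrary.

Algorithms are randomized, run on a word RAM with $O(\log N)$-bit words, and have random access to the data. Each coordinate of $X$ fits in one word. Time bounds are worst-case unless stated otherwise. The symbol $\widetilde O$ hides powers of $\log N$, and $C$ is an absolute constant.

An *estimator* outputs coefficients $\widehat\theta_1,\dots,\widehat\theta_K$, which define $\widehat o_k$ and $\widehat w$ through (1). A *predictor* is more general. Its training algorithm builds an arbitrary data structure, from which its query algorithm computes a probability vector $\widehat w(x)$. With $X$ independent of the sample, define the overall and class-wise risks

$$
R=E\,H^2\{w(X),\widehat w(X)\},\qquad
R_k=E\min\Big[1,\big\{\sqrt{o_k(X)}-\sqrt{\widehat o_k(X)}\big\}^2\Big],
$$

where $H^2(w,\widehat w)=\sum_{k=0}^K(\sqrt{w_k}-\sqrt{\widehat w_k})^2$. Since $H^2$ is at most the Kullback–Leibler divergence, our lower bounds on $R$ also apply to the excess cross-entropy.

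The vector $\sqrt w$ is the projection of $(1,\sqrt{o_1},\dots,\sqrt{o_K})$ onto the unit ball. Projection is 1-Lipschitz and $H^2\le2$, so

$$
H^2(w,\widehat w)\le2\sum_{k=1}^K\min\big\{1,(\sqrt{o_k}-\sqrt{\widehat o_k})^2\big\}. \tag{2}
$$

Even with $X\equiv0$, the problem includes the estimation of $K$ cell probabilities. The classical lower bound for that problem shows that the minimax value of $R$ is at least of order $K/N$.

### 2.2. The Subsample-Based Pairwise Estimation

We first need a finite-sample guarantee for the SPMLE. Use the first $N_1\le N$ observations. Draw independent uniform variables $U_i$ on $[0,1]$, and keep an observation of the major class if $U_i\le\pi$. The pairwise log-likelihood of class $k$ is

$$
\mathcal L_{k,\pi}(\theta)=\sum_{i\le N_1}\Big\{I(Y_i=k)\log\frac{e^{Z_i^\top\theta}}{\pi+e^{Z_i^\top\theta}}+I(Y_i=0,\,U_i\le\pi)\log\frac{\pi}{\pi+e^{Z_i^\top\theta}}\Big\}.
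$$

Maximize it over $[-L,L]^{p+1}$ to additive error one. Round the result to the grid of mesh $1/\{N(p+1)L\}$, and call it $\widehat\theta_{k,\pi}$. The associated odds are $\widehat o_{k,\pi}$.

To make time bounds hold surely, every procedure below returns a fixed default answer if a subsample has more than $2N_1\pi+2\log N$ members. By the Chernoff bound, this has probability at most $N^{-2}$ for each $\pi$.

**Theorem 2.1.** *For $0<\pi\le1$, the SPMLE can be computed in time $\widetilde O(N_1+K+KN_1\pi)$. Uniformly over $\mathcal P$,*

$$
\max_kR_k\le\frac{C(p+1)\log N}{N_1\pi},\qquad R\le\frac{CK(p+1)\log N}{N_1\pi}.
$$

The proof is in Appendix A.1. Taking $N_1=N$ and $\pi=1$ shows that the PMLE attains the minimax rate $K/N$, up to logarithms, in time $\widetilde O(NK)$. Now let the budget be $T=KN^t$ with $\gamma\le t\le1$. One may take $N_1=\lceil N^t\rceil$ and $\pi=1$. If $T\ge N$, one may instead keep all rare observations and take $\pi=N^{t-1}$. Either choice takes time $\widetilde O(T)$ and gives

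$$
\max_kR_k=\widetilde O(K/T),\qquad R=\widetilde O(K^2/T). \tag{3}
$$

### 2.3. A Matching Lower Bound for Estimation

Our assumptions concern two lists $a_1,\dots,a_n$ and $b_1,\dots,b_n$ of vectors in $\{0,1\}^d$. The task is to find a pair with $a_i^\top b_j=0$. We call an algorithm *subquadratic* if it runs in time $O(n^{2-\varepsilon})$ for some $\varepsilon>0$.

**(A1) Orthogonal vectors.** For $d=\lfloor\log^2n\rfloor$, no subquadratic randomized algorithm finds an orthogonal pair with probability $1-o(1)$ on every input that has one.

Assumption (A1) follows from the randomized strong exponential time hypothesis (Impagliazzo et al., 2001; Williams, 2005).

For the second assumption, define $q$ by $(1-q^2)^d=n^{-4}$. Draw all entries independently from the Bernoulli$(q)$ distribution. Then choose $(i,j)$ uniformly and redraw the coordinates of $(a_i,b_j)$ independently, as $(0,0)$, $(1,0)$ or $(0,1)$ with probabilities $1-2q$, $q$ and $q$.

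**(A2) Planted orthogonal vectors.** Let $d=d(n)\le\log^2n$ be efficiently computable, with $d/\log n\to\infty$. No subquadratic randomized algorithm finds the planted pair with probability $1-o(1)$.

This is a search form of the conjecture of Kühnemann, Polak & Rosen (2025). The savings in the exponent achieved by the average-case algorithms of Kane & Williams (2019) and Alman et al. (2025) vanish as $d/\log n\to\infty$.

**Theorem 2.2.** *Fix $\gamma\le t<r$, and consider any estimator with running time $O(KN^t)$.*

*(a) Under (A1), it cannot satisfy $\sup_{\mathcal P}\max_kR_k=O(N^{-r})$.*

*(b) Under (A2), it cannot satisfy $\sup_{\mathcal P}R=O(KN^{-r})$.*

The proof is in Appendix A.2. The theorem says that neither rate in (3) can be improved by a polynomial factor. It places no restriction on how the coefficients are computed. It therefore covers non-uniform subsampling, hard negative mining, hashing, sketching and stochastic gradient methods. Letting $t$ and $r$ approach one shows that a rate-optimal estimator cannot run in time $O(KN^{1-\delta})$ for any $\delta>0$.

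### 2.4. A Lower Bound for Arbitrary Predictors

Two ways around Theorem 2.2 remain. One could use a predictor outside the logistic family, such as a tree or a neural network. One could also hope that the difficulty comes only from large or poorly identified slopes. The next theorem addresses both.

Let $p=p(N)\le\log^2N$ be efficiently computable, with $p/\log N\to\infty$ arbitrarily slowly. Let $\mathcal P_{\rm bin}$ consist of the members of $\mathcal P$ with $X\in\{0,1\}^p$ and $\max_k\|\theta_k\|_\infty\le30$.

**Theorem 2.3.** *Assume (A2), and fix $0<\delta\le\min(\gamma,1-\gamma)$. No predictor with training time $O(KN^{1-\delta})$ and worst-case query time $O(N^{1-\delta})$ satisfies*

$$
\sup_{\mathcal P_{\rm bin}}R=O\big(N^{\delta/16}K/N\big).
$$

*This remains true if the predictor is given $\beta_1,\dots,\beta_K$.*

The proof is in Appendix A.3. In the hard distributions, the rare classes have asymptotically equal probabilities, with $P(Y\ne0)\to0$ and $NP(Y=k)\to\infty$. Only the $K$ intercepts need to be estimated, and each is essentially determined by a ratio of two counts. The expensive count is the number of background observations that resemble class $k$.

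### 2.5. The Pairwise Cascade

Theorem 2.3 leaves room for a method that trains in linear time and answers each query in linear time. Refitting the PMLE at every query does not achieve this, since it costs $NK$. However, the proof of Theorem 2.1 shows that subsampling at rate $\pi$ does not degrade the risk bound on the region where the fitted odds are below $\pi$. At a given $x$, class $k$ should therefore need only about $No_k(x)$ observations of the major class. By (C2), these numbers sum to at most $N$.

The odds are unknown, so we find the rates by doubling. Let $\Pi=\{2^{-j}:0\le j\le\lceil\log_2N\rceil\}$. Training groups all $N$ observations by class and stores the subsample for each $\pi\in\Pi$. Given a query $x$, declare all rare classes active and start at the smallest $\pi$.

1. Compute $\widehat o_{k,\pi}(x)$ for every active class $k$.
2. If $\widehat o_{k,\pi}(x)\le\pi$ or $\pi=1$, accept this value as $\widehat o_k(x)$ and deactivate class $k$.
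3. If more than $8/\pi$ classes remain active, return the uniform probability vector.
4. If no class remains active, return $\widehat w(x)$ from (1). Otherwise double $\pi$ and repeat.

We call this method the *pairwise cascade*. It draws on query-time fitting (Bottou & Vapnik, 1992), early rejection (Viola & Jones, 2001), and the idea of matching sampling rates to odds (Fithian & Hastie, 2014).

**Theorem 2.4.** *The pairwise cascade has training time $\widetilde O(N)$ and worst-case query time $\widetilde O(N)$. Uniformly over $\mathcal P$,*

$$
R\le CK(p+1)\log^2N/N,
$$

*and its expected query time at an independent $X$ is $\widetilde O\{K+NP(Y\ne0)\}$.*

The proof, in Appendix A.4, uses no complexity assumption. Table 1 compares the two rate-optimal methods. Under (A2), no rate-optimal method can improve polynomially on both the training time of the first and the query time of the second.

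*Table 1. Two rate-optimal methods, with logarithmic factors omitted.*

| Method | Training time | Worst-case query time | Risk $R$ |
|---|---|---|---|
| PMLE | $NK$ | $K$ | $K/N$ |
| Pairwise cascade | $N$ | $N$ | $K/N$ |

### 2.6. Some Extensions

CASE 1. Li et al. (2025) keep the dimension and the slopes fixed, and they find that heavy subsampling costs no efficiency. The following result shows how far cheap training extends.

**Proposition 2.5.** *Consider the members of $\mathcal P$ with $\max_k|X^\top\beta_k|\le B$ almost surely, where $B$ is known. There is a predictor with training time $\widetilde O(Ne^{2B})$, query time $\widetilde O(K)$ and risk $R=\widetilde O(K/N)$.*

Thus training time $N^{1+o(1)}$ suffices when $B=o(\log N)$. The distributions in Theorem 2.3 have $B\le30p$. Under (A2), the barrier $NK$ is therefore present as soon as $B/\log N\to\infty$. The transition takes place at the scale $\log N$, as it does for evaluating attention (Alman & Song, 2023).

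CASE 2. The barrier also applies to noiseless classification. A linear classifier assigns $x$ to the class with the largest of $K+1$ affine scores, with ties going to the smallest label. Call a distribution *separable* if some linear classifier always gives the true class a lead of at least one, with the dimension, covariates and coefficients bounded by $\log^3K$.

**Proposition 2.6.** *Assume (A2), and fix $\delta>0$. No algorithm running in time $O(K^{2-\delta})$, with unlimited access to independent examples, outputs a linear classifier of expected error at most $1/\log^3K$ for every separable distribution.*

The multi-class perceptron (Crammer & Singer, 2003) reaches this error in time $\widetilde O(K^2)$. Under (A2), its exponent is therefore optimal among algorithms that output a linear classifier. Both propositions are proved in Appendix A.5.

## 3. Concluding Remarks

Pairwise fitting was proposed as a computational convenience. Under (A1) and (A2), it has the best possible worst-case exponents for estimating the coefficients. The same separation of the classes also allows a rate-optimal prediction in nearly linear time.

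The results have several limits. The lower bounds are conditional, and they concern exponents rather than constants. They use specially constructed covariate distributions, so faster methods can exist for structured ones. For arbitrary predictors, we have identified the cost of the minimax rate but not the whole trade-off curve. We also do not know whether (A2) can be replaced by (A1), or whether Theorem 2.4 has an analogue without a major class.

## A. Supplementary Material

Throughout, $N$ is sufficiently large. The reductions make random choices to $O(\log N)$ bits of precision, which changes their success probabilities by $o(1)$. When a list is cut into blocks of a prescribed size, the last block may overlap the previous one.

### A.1. Proof of Theorem 2.1

Define

$$
\psi_\pi(o,o')=\frac{\pi}{\pi+o'}\big(\sqrt o-\sqrt{o'}\big)^2,\qquad
\psi_{k,\pi}(x)=\psi_\pi\{o_k(x),\widehat o_{k,\pi}(x)\}.
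$$

For $o\le1$ and $\pi\le1$, we have

$$
\min\{1,(\sqrt o-\sqrt{o'})^2\}\le5\psi_\pi(o,o')/\pi, \tag{4}
$$

$$
(\sqrt o-\sqrt{o'})^2\le2\psi_\pi(o,o')\quad\text{if }o'\le\pi, \tag{5}
$$

$$
\psi_\pi(o,o')\ge\pi/8\quad\text{if }o\le\pi/4\text{ and }o'>\pi. \tag{6}
$$

For (4), use $\pi+o'\le5$ when $o'\le4$, and $(\sqrt{o'}-1)^2/(1+o')\ge1/5$ otherwise. Inequality (5) is immediate. For (6), use $\pi+o'\le2o'$ and $\sqrt{o'}-\sqrt o\ge\sqrt{o'}/2$.

STEP 1 (computation). The function $\mathcal L_{k,\pi}$ is concave, and each summand is 1-Lipschitz in $Z_i^\top\theta$. The ellipsoid method maximizes it over the box to error one with polylogarithmically many evaluations of the function and its gradient (Grötschel et al., 1988). Let $N_k$ be the number of observations of class $k$ in use. One fit then costs $\widetilde O(N_k+N_1\pi+1)$, and summing over $k$ gives the time bound.

Rounding changes the objective by at most one. Hence

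$$
\mathcal L_{k,\pi}(\widehat\theta_{k,\pi})\ge\mathcal L_{k,\pi}(\theta_k)-2.
$$

The grid $G$ satisfies $\log|G|\le C(p+1)\log N$.

STEP 2 (risk). We use the usual exponential moment argument for likelihood ratios; see Zhang (2006). Fix $\theta\in G$. Write $o=o_k(X)$ and $o'=\exp(Z^\top\theta)$, and let $W$ be the contribution of one observation to $\mathcal L_{k,\pi}(\theta)-\mathcal L_{k,\pi}(\theta_k)$. Given $X$, the observation belongs to class $k$ with probability $w_0o$. It is a retained major observation with probability $w_0\pi$. Therefore

$$
E(e^{W/2}\mid X)=1-w_0(\pi+o)(1-\rho),\qquad
\rho=\frac{\pi+\sqrt{oo'}}{\sqrt{(\pi+o)(\pi+o')}}.
$$

We have $1-\rho\ge(1-\rho^2)/2$ and $(\pi+o)(1-\rho^2)=\psi_\pi(o,o')$. With $\Psi(\theta)=E\psi_\pi(o,o')$, condition (C2) gives $Ee^{W/2}\le\exp\{-\Psi(\theta)/4\}$. Independence and summation over the grid yield

$$
E\exp\Big[\tfrac12\{\mathcal L_{k,\pi}(\widehat\theta_{k,\pi})-\mathcal L_{k,\pi}(\theta_k)\}+\tfrac14N_1\Psi(\widehat\theta_{k,\pi})\Big]\le|G|.
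$$

By Jensen's inequality and Step 1,

$$
E\,\psi_{k,\pi}(X)\le\frac{4(\log|G|+1)}{N_1}\le\frac{C(p+1)\log N}{N_1}. \tag{7}
$$

The right side does not depend on $\pi$. The risk bounds follow from (7), (4) and (2). The default answer adds at most $2N^{-2}$ to each risk. ∎

### A.2. Proof of Theorem 2.2

STEP 1 (a model built from two lists). Let $a_1,\dots,a_K$ and $b_1,\dots,b_M$ lie in $\{0,1\}^d$, where $K\le M\le N^{O(1)}$ and $d=O(\log^2N)$. Call the lists *simple* if both of the following hold:

- the vectors $a_k$ are distinct and have the same number of ones;
- each list entry is orthogonal to at most one entry of the other list.

If $a_k^\top b_j=0$, call $j_k=j$ the partner of class $k$. Put $\ell=\lceil\log_2M\rceil$, and let $c(j)\in\{-1,1\}^\ell$ be the binary code of $j$. Let $\bar a_k=\mathbf 1-a_k$, let $e_i$ denote a standard basis vector, and set

$$
V_k=\{\bar a_k\}\cup\{\bar a_k+e_i:a_{ki}=0\}.
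$$

Covariates have the form $x=(v,\sigma,\xi)\in\mathbb Z^d\times\mathbb Z\times\mathbb Z^\ell$. Let $X$ be uniform over the following entries:

- the *anchors* $(v,1,0)$ and $(v,-1,0)$ of class $k$, for $v\in V_k$ and $k\le K$;
- the *copies* $(b_j,\,2d+2,\,c_l(j)e_l)$ of $b_j$, for $l\le\ell$ and $j\le M$.

There are $S=O(M\log^2N)$ entries. For simple lists, put $\Gamma=2d+\lceil3\log N\rceil$ and define

$$
z^\top\theta_k=-2+\sigma-2\Gamma\,a_k^\top v-\Gamma\,c(j_k)^\top\xi. \tag{8}
$$

The last term is omitted if class $k$ has no partner.

At an anchor of class $k$, (8) equals $-1$ or $-3$. At every other entry it is at most $-3\log N$, as the three possible cases show.

- At an anchor of another class, $a_k^\top v\ge1$, because the $a$-vectors are distinct and of equal weight. The value is at most $-1-2\Gamma$.
- At a copy of the partner, the value is $2d-\Gamma$.
- At any other copy, the value is at most $2d-2\Gamma+\Gamma$.

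It follows that $\sum_ko_k\le e^{-1}+KN^{-3}\le1$. The dimension, covariates and coefficients are $O(\log^2N)$. The model therefore belongs to $\mathcal P$.

We can simulate this model without knowing the partners. Draw an entry uniformly. Label an anchor of class $k$ by $k$ with probability $e^{\sigma-2}/(1+e^{\sigma-2})$, and use the label $0$ in all other cases. The simulated sample is within total variation distance $N\cdot KN^{-3}\le1/N$ of a true sample. Each observation is generated when the estimator first reads it, at polylogarithmic cost.

STEP 2 (decoding the partner). Suppose that class $k$ has a partner. Its *test entries* are its anchors and the copies of its partner. Say that an affine function $f$ *passes* if $f>0$ at the anchors with $\sigma=1$ and $f\le0$ at the other test entries.

We claim that a passing $f$ determines $j_k$. Let $\lambda$ be its coefficient on $\sigma$. The conditions at the anchors give $\lambda>0$ and $|f(v,0,0)|\le\lambda$ for $v\in V_k$. The partner $b=b_{j_k}$ is orthogonal to $a_k$. Hence $b=\bar a_k-\sum_{i\in I}e_i$ for a set $I$ of coordinates on which $a_k$ vanishes. Since $f$ is affine,

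$$
f(b,0,0)=(1+|I|)f(\bar a_k,0,0)-\sum_{i\in I}f(\bar a_k+e_i,0,0)\ge-(2d+1)\lambda .
$$

Thus $f(b,2d+2,0)\ge\lambda>0$. On the other hand, $f(b,2d+2,c_l(j_k)e_l)\le0$ for every $l$. The coefficient of $f$ on $\xi_l$ must therefore have sign $-c_l(j_k)$, which proves the claim.

Apply this to $f=z^\top\widehat\theta_k+2$. Suppose that $f$ violates the condition at a test entry. Then $e^{-1}$ lies between $\sqrt{o_k}$ and $\sqrt{\widehat o_k}$ at that entry, and

$$
|\sqrt{o_k}-e^{-1}|\ge e^{-1}-e^{-3/2}>0.14.
$$

The class-wise loss there exceeds $1/200$. The same bound holds for $H^2$. Indeed, the linear form $\sqrt{w_k}-e^{-1}\sqrt{w_0}$ changes by at least $0.14/\sqrt2$ between $w$ and $\widehat w$, and its squared norm is $1+e^{-2}$.

Different classes have disjoint sets of test entries, and each entry has probability $1/S$. On the simulated sample, we conclude that

$$
P(j_k\text{ is not decoded})\le200SR_k+1/N, \tag{9}
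$$

$$
E\,\#\{k:j_k\text{ exists and is not decoded}\}\le200SR+K/N. \tag{10}
$$

Each decoded index can be checked by one inner product. Simulation, estimation, decoding and checking take time $\widetilde O(KN^t+M)$, whether or not the lists are simple.

STEP 3 (part (a)). Suppose that the estimator has $\sup_{\mathcal P}\max_kR_k=O(N^{-r})$. Fix $s\in(t,r)$. Given an instance of (A1) of size $n$, take

$$
N=\lceil n^{1/(2s)}\rceil,\qquad M=\lceil N^s\rceil\asymp\sqrt n.
$$

Append to each $a_i$ its index in binary, and then the complement of the resulting vector. Pad each $b_j$ with zeros. This preserves orthogonality and makes the $a$-vectors distinct and of equal weight.

First test $n^{1.9}$ random pairs. If there are at least $n^{0.2}$ orthogonal pairs, one is found with probability $1-o(1)$. Next shuffle both lists, cut them into blocks of sizes $K$ and $M$, and apply Steps 1 and 2 to every pair of blocks.

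Suppose that there are fewer than $n^{0.2}$ orthogonal pairs. Fix one of them, together with a pair of blocks containing it. Any other orthogonal pair lies in those blocks with probability $O(M/n)$. The two blocks are therefore simple with probability $1-O(n^{-0.3})$. In that event, (9) bounds the failure probability by $\widetilde O(N^{s-r})+1/N=o(1)$.

There are $O\{n^2/(KM)\}$ pairs of blocks, so the total time is

$$
\widetilde O\big\{n^{1.9}+n^2(N^{t-s}+N^{-\gamma})\big\}. \tag{11}
$$

This is subquadratic, which contradicts (A1).

STEP 4 (a symmetric form of the planted problem). In (A2) we have $q\to0$ and $dq^2=\{4-o(1)\}\log n$. Hence $dq/\log n\to\infty$. Put $h=\lfloor0.95dq\rfloor$. By the Chernoff bound, every vector has at least $h$ ones with probability $1-o(1)$. Delete ones uniformly at random until each vector has exactly $h$. This preserves orthogonality.

Let $\mathcal S$ be the set of binary vectors of weight $h$. By symmetry in the coordinates, the planted pair is now uniform over the orthogonal pairs in $\mathcal S^2$. All other vectors are independent and uniform on $\mathcal S$. It suffices to solve this *symmetric instance*.

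For fixed $a\in\mathcal S$ and uniform $b\in\mathcal S$, the variable $a^\top b$ is hypergeometric. Its moment generating function is at most that of the corresponding binomial variable (Hoeffding, 1963, Theorem 4). Since $h^2/d\ge3.5\log n$,

$$
P(a^\top b<0.1\log n)\le n^{0.3}\,Ee^{-3a^\top b}\le n^{0.3}\exp\{-(1-e^{-3})h^2/d\}\le n^{-3}. \tag{12}
$$

In particular, the planted pair is the only orthogonal pair with probability $1-o(1)$. Also $|\mathcal S|\ge2^h$, which exceeds every power of $n$.

STEP 5 (part (b)). Suppose that $\sup_{\mathcal P}R=O(KN^{-r})$. Such an estimator may fail on any one class. We therefore hide the unknown pair among pairs of our own, as in hardness amplification (Yao, 1982).

Take a symmetric instance with $d=\lfloor\log^2n\rfloor$, and choose $N$ and $M$ as in Step 3. Put $K_1=\lfloor K/2\rfloor$. Cut the lists into blocks of sizes $K-K_1$ and $M-K_1$. To each pair of blocks, add $K_1$ independent uniform orthogonal pairs from $\mathcal S^2$. Shuffle the two enlarged lists, and apply Steps 1 and 2.

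Consider a pair of blocks containing the unknown pair. The enlarged lists consist of $K_1+1$ independent, identically distributed orthogonal pairs, together with independent uniform vectors. By (12) and the size of $\mathcal S$, they are simple with probability $1-o(1)$. Given simple lists, the unknown pair is uniformly distributed over their $K_1+1$ orthogonal pairs. The estimator's input depends only on the lists and on fresh randomness. By (10), the unknown pair is missed with probability at most

$$
o(1)+\frac{200S\sup_{\mathcal P}R+K/N}{K_1+1}=o(1)+\widetilde O(N^{s-r})=o(1).
$$

The running time is bounded by (11). This contradicts (A2). ∎

### A.3. Proof of Theorem 2.3

Suppose that such a predictor exists. Set

$$
\eta=\delta/16,\qquad\tau=N^{2\eta-1},\qquad\zeta=N^{-5\eta},\qquad\Delta=\frac1{4N\tau}=\frac{N^{-2\eta}}4.
$$

Since $4\eta<1-\gamma$, we have $K\tau=o(\Delta)$. Since $5\eta<\gamma$, we have $\zeta K\to\infty$. We will solve the symmetric instance from Step 4 of Appendix A.2, with $n=N$ and $d=p$.

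Before running the predictor, randomly permute the observations, the rare labels and the coordinates. Transform the supplied slopes, queries and answers accordingly. The class $\mathcal P_{\rm bin}$ is invariant under these operations, so the risk bound is preserved. We may thus assume that the predictor treats observations, rare labels and coordinates symmetrically.

STEP 1 (an experiment). The inputs are vectors $a_1,\dots,a_K$ and $b_1,\dots,b_N$ in $\mathcal S$. Let $Q_k$ be the uniform law on $\{x\in\mathcal S:a_k^\top x=0\}$. Draw $u_1,\dots,u_K$ independently from the density

$$
\varphi(u)=30(u-1)^2(2-u)^2,\qquad1\le u\le2.
$$

This density vanishes at both endpoints, and $\int(\varphi')^2/\varphi=40$. Generate observation $i$, independently for each $i\le N$, by choosing one of the following types.

| Type | Probability | $X_i$ | $Y_i$ |
|---|---|---|---|
| $(k,k)$ | $\tau$ | drawn from $Q_k$ | $k$ |
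| $(k,0)$ | $2u_k\tau$ | drawn from $Q_k$ | $0$ |
| noise | the rest, at least $1-5K\tau$ | $b_i$ | $0$ |

Train the predictor on this sample, supplying the slopes $\beta_k=-30a_k$. For each $k$, query it at a fresh $x_k\sim Q_k$. Let $F_k$ be the point of $[1,2]$ nearest to $\{1/\widehat w_k(x_k)-1\}/2$, with $F_k=2$ if this is undefined. One run of the experiment takes time $\widetilde O(N+KN^{1-\delta})=\widetilde O(KN^{1-\delta})$.

STEP 2 (accuracy on uniform inputs). We show that, when all inputs are independent and uniform,

$$
E(F_k-u_k)^2=o(1). \tag{13}
$$

Given $a=(a_k)$ and $u=(u_k)$, the observations are independent and identically distributed. Call a draw from $Q_k$ *clean* if its inner product with every $a_l$, $l\ne k$, is at least $0.1\log N$. Call a noise draw clean if this holds for all $l$. By (12), a draw of any given type is unclean with probability at most $KN^{-3}\le N^{-2}$, averaged over $a$. With probability $1-o(1)$ over $(a,u)$, an observation is therefore unclean with conditional probability at most $N^{-3/2}$.

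For such $(a,u)$, define $P_{a,u}$ as follows. Generate $X$ as above, conditional on the draw being clean. Then draw $Y$ from (1), with

$$
\alpha_k=-\log(2u_k),\qquad\beta_k=-30a_k.
$$

At a clean draw from $Q_k$, we have $o_k=1/(2u_k)\le1/2$, and the other odds sum to at most $N^{-2}$. At a clean noise draw, all odds sum to at most $N^{-2}$. Hence $P_{a,u}\in\mathcal P_{\rm bin}$. These bounds also show that the simulated sample is within total variation distance $N(N^{-3/2}+N^{-2})=o(1)$ of a sample from $P_{a,u}$.

At a clean $x_k$, we have $w_k(x_k)=1/(1+2u_k)+O(N^{-2})$. The map from $\widehat w_k(x_k)$ to $F_k$ is Lipschitz and sends $1/(1+2u_k)$ to $u_k$. Consequently

$$
(F_k-u_k)^2\le CH^2\{w(x_k),\widehat w(x_k)\}+O(N^{-4}).
$$

The covariate law of $P_{a,u}$ dominates the sum over $k$ of $3\tau Q_k$ restricted to its clean draws. Since $|F_k-u_k|\le1$ always, we obtain

$$
\frac1K\sum_kE(F_k-u_k)^2\le\frac{C\sup_{\mathcal P_{\rm bin}}R}{K\tau}+o(1)=O(N^{-\eta})+o(1).
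$$

All terms on the left are equal by symmetry. This proves (13).

STEP 3 (the effect of one planted pair). Let $m_0=EF_k$ for independent uniform inputs. Let $m_1=EF_k$ when $(a_k,b_i)$ is instead a uniform orthogonal pair, for one index $i$. Neither number depends on $k$ or $i$. We claim that

$$
m_1-m_0\ge\Delta. \tag{14}
$$

For independent uniform inputs, define $g(u)=E(F_k\mid u)$ and

$$
D(u)=E\{F_k\mid u,\ i\text{ has type }(k,0)\}-E\{F_k\mid u,\ i\text{ is noise}\}.
$$

The law of $F_k$ depends on $u$ only through the probabilities of the types, so $g$ is a polynomial. Increasing $u_k$ moves probability from noise to type $(k,0)$ at rate $2\tau$, for each of the $N$ observations. The product rule gives

$$
\partial g/\partial u_k=2N\tau D(u).
$$

We integrate by parts, as in the proof of the van Trees inequality (Gill & Levit, 1995):

$$
E\frac{\partial g}{\partial u_k}=1-E\Big[\{g(u)-u_k\}\frac{\varphi'(u_k)}{\varphi(u_k)}\Big]\ge1-\big\{40\,E(F_k-u_k)^2\big\}^{1/2}=1-o(1).
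$$

Planting $(a_k,b_i)$ leaves the law of $a$ unchanged and gives $b_i$ the conditional law $Q_k$. Its only effect is that observation $i$, when its type is noise, behaves as if its type were $(k,0)$. Since $|D|\le1$,

$$
m_1-m_0=E\{P(i\text{ is noise}\mid u)D(u)\}\ge\frac{1-o(1)}{2N\tau}-5K\tau\ge\Delta.
$$

This proves (14).

STEP 4 (detecting the effect). Cut the two lists of the symmetric instance into blocks of sizes $\lfloor\zeta K\rfloor$ and $\lfloor\zeta N\rfloor$. For each pair of blocks $(A',B')$, do the following.

1. Run the experiment $J=\lceil1/\zeta\rceil$ times. In each run, use $A'$ and $B'$ as the first inputs, and complete the lists with fresh uniform vectors. Let $\bar F_k$ be the average of $F_k$ over the runs.
2. Run the experiment $J$ more times with entirely fresh inputs. Let $\bar F^{\,0}$ be the average of $F_1$.
3. Flag $a_k\in A'$ if $\bar F_k-\bar F^{\,0}>\Delta/2$. Compare each flagged vector with all of $B'$, and report any orthogonal pair.

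The fresh vectors are there to dilute the influence of the other vectors in the blocks. To quantify this, let $f$ be a function of two independent groups of i.i.d. variables, symmetric within each group. Revealing at most a fraction $\zeta$ of each group gives

$$
\operatorname{var}\{E(f\mid\text{revealed variables})\}\le\zeta\operatorname{var}(f). \tag{15}
$$

Indeed, in the Hoeffding decomposition $f=\sum_If_I$, the left side is the sum of $Ef_I^2$ over the nonempty revealed sets $I$. By symmetry, this sum is unchanged if the revealed indices are chosen at random. A nonempty $I$ is then revealed with probability at most $\zeta$, which proves (15).

Suppose first that $(A',B')$ does not contain both members of the planted pair. Its vectors are then independent and uniform. Fix $a_k\in A'$ and condition on it. Coordinate permutations act transitively on $\mathcal S$, so the conditional mean of $\bar F_k$ is $m_0$. Apply (15) to $E(F_k\mid\text{inputs})$, as a function of the remaining inputs. The runs are independent given the blocks, so the conditional variance of $\bar F_k$ is at most $\zeta+1/J\le2\zeta$. The independent variable $\bar F^{\,0}$ has mean $m_0$ and variance at most $\zeta$. By Chebyshev's inequality, $a_k$ is flagged with probability at most

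$$
12\zeta/\Delta^2=192N^{-\eta}.
$$

Suppose next that the blocks contain the planted pair $(a_k,b_i)$, and condition on both vectors. Coordinate permutations act transitively on the orthogonal pairs in $\mathcal S^2$, so the conditional mean of $\bar F_k$ is $m_1$. The same variance bound holds. By (14), $a_k$ is flagged with probability at least $1-192N^{-\eta}$, and the planted pair is then found.

STEP 5 (running time). There are $O\{N/(K\zeta^2)\}$ pairs of blocks, with $O(1/\zeta)$ runs each. The experiments take total time

$$
\widetilde O(N^{2-\delta}\zeta^{-3})=\widetilde O(N^{2-\eta}).
$$

At most four pairs of blocks contain the planted pair, and the comparisons in them cost $\widetilde O(KN)=\widetilde O(N^{2-\delta})$. The comparisons in all other blocks have expected cost $\widetilde O(N^{2-\eta})$. Stop the algorithm after $N^{2-\eta/2}$ steps. By Markov's inequality, it still succeeds with probability $1-o(1)$. This contradicts (A2). ∎

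### A.4. Proof of Theorem 2.4

Take $N_1=N$. Each fit $\widehat o_{k,\pi}$ is a function of the training data and the $U_i$, whether or not a given query causes it to be computed. Thus (7) applies to all of them. The default answer contributes $O(N^{-2}\log N)$ to the risk.

For $\pi<1$, let $\nu_\pi(x)$ be the number of classes that remain active after level $\pi$, or zero if that level is not reached. Such a class has $\widehat o_{k,\pi}(x)>\pi$. Either $o_k(x)>\pi/4$, or (6) gives $\psi_{k,\pi}(x)\ge\pi/8$. Therefore

$$
\pi\nu_\pi(x)\le4\sum_ko_k(x)+8\sum_k\psi_{k,\pi}(x). \tag{16}
$$

STEP 1 (risk). Suppose that the cascade returns the uniform vector at level $\pi$. Then $\pi\nu_\pi(x)>8$, so (16) and (C2) give $\sum_k\psi_{k,\pi}(x)>1/2$. Hence $H^2\le2\le4\sum_k\psi_{k,\pi}(x)$.

Otherwise, each class $k$ is accepted at some level $\pi$. Its class-wise loss is at most $5\psi_{k,\pi}(x)$, by (5) if $\pi<1$ and by (4) if $\pi=1$. Using (2), we have in both cases

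$$
H^2\{w(x),\widehat w(x)\}\le10\sum_{\pi\in\Pi}\sum_{k=1}^K\psi_{k,\pi}(x).
$$

Taking expectations and applying (7) proves the risk bound.

STEP 2 (time). Training takes time $\widetilde O(N)$. Let $N_+$ be the number of rare observations. The first level of a query costs $\widetilde O(N_++K)$. Level $2\pi$, if reached, costs $\widetilde O\{N_++K+N\pi\nu_\pi(x)\}$. It is reached only if $\pi\nu_\pi(x)\le8$. There are $O(\log N)$ levels, so the worst-case query time is $\widetilde O(N)$.

Finally, (C2) gives $E\sum_ko_k(X)\le2P(Y\ne0)$. By (16) and (7),

$$
E\{N\pi\nu_\pi(X)\}\le8NP(Y\ne0)+CK(p+1)\log N.
$$

Since $EN_+=NP(Y\ne0)$, the bound on the expected query time follows. ∎

### A.5. Proofs of the Extensions

PROOF OF PROPOSITION 2.5. The assumption and (C2) imply that, almost surely,

$$
o_k(X)\le e^{2B}Eo_k(X)\le2e^{2B}P(Y=k).
$$

By the Chernoff bound, $NP(Y=k)\le2N_k+16\log N$ for all $k$, except with probability $KN^{-2}$. Work on this event. Let $\pi_k$ be the smallest member of $\Pi$ that is at least $16e^{2B}(N_k+8\log N)/N$, or let $\pi_k=1$ if there is none. Use the odds $\widehat o_k=\min(\widehat o_{k,\pi_k},\pi_k)$ in (1).

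If $\pi_k<1$, then $o_k\le\pi_k/4$, and (5) and (6) give $(\sqrt{o_k}-\sqrt{\widehat o_k})^2\le8\psi_{k,\pi_k}$. If $\pi_k=1$, the same bound follows from (4) and $o_k\le1$. Bound $\psi_{k,\pi_k}$ by $\sum_{\pi\in\Pi}\psi_{k,\pi}$, and apply (7) and (2). This gives $R=\widetilde O(K/N)$. Training costs $\widetilde O(N+N\sum_k\pi_k)=\widetilde O(Ne^{2B})$, and a query costs $\widetilde O(K)$. ∎

PROOF OF PROPOSITION 2.6. Use the entries of Appendix A.2, with $n=M=K$, $d=\lfloor\log^2K\rfloor$ and $\Gamma=2d+3$. Label the anchors of class $k$ with $\sigma=1$ by $k$, and label all other entries by $0$. For simple lists, take the score $0$ for the major class and $z^\top\theta_k+2$ for class $k$, with $\theta_k$ from (8). These scores show that the distribution is separable.

Let $\widehat f_0,\dots,\widehat f_K$ be the learned scores. If all test entries of class $k$ are classified correctly, then $\widehat f_k-\widehat f_0$ passes, and the partner is decoded. There are $S=O(K\log^2K)$ entries. The expected number of undecoded partners is therefore at most $S/\log^3K=o(K)$.

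Step 5 of Appendix A.2 now finds the planted pair with probability $1-o(1)$. It uses $O(1)$ pairs of blocks, so it takes time $\widetilde O(K+K^{2-\delta})$. This contradicts (A2). ∎
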